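# Optimal Array Dimension for Map–Fold Translations of Bitwise Quantum Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tagba and Potanin verify quantum programs by translating them into classical array programs. Their translation emits a constant number of statements per quantum statement and adds one array dimension per Hadamard statement. We determine how far this dimension can be lowered. Our sources are loop-free programs with bitwise gates on $n$-qubit registers, quantum conditionals and uninterpreted Boolean oracles. Our targets are exact programs made of $o(n)$ maps, zips, position-preserving filters and scalar sums, with $2^{o(n)}$ precision and oracle reads per element. For every source program, the least dimension that yields its output state, or an outcome probability, is $\log_2\sigma$ for an integer $\sigma$ computable from the program. With $k$ Hadamard statements, the worst case is exactly $k$ for states and $2k-1$ for probabilities. In this model, one dimension per Hadamard is therefore optimal for states and insufficient for measurement. For real-valued oracles and locally smooth translations, the lower bound $2k-1$ also holds with compacting filters and unlimited precision.

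## 1 Introduction

Classical verifiers handle arrays well, and a quantum state can be written as an array of basis-kets. Li, Tagba and Potanin [1] use this observation to translate the Qafny proof system [2] into Hoare logic over a small array language, HLIR. A state of type $\mathtt{EN}(k)$, written with $k$ nested sums, becomes a $k$-dimensional array. Each Hadamard statement increases $k$ by one. Their size theorem gives at most eleven HLIR statements per Qafny statement, and assertions whose size is polynomial in the source triple and the dimension.

The dimension is the one parameter of that theorem that accumulates along a program. It counts the register-sized variables over which the translated assertions sum or quantify. Can a better translation keep it small?

A second question concerns measurement. The translation in [1, §7.4] filters the array and adds the squared magnitudes of the surviving amplitudes. This gives the outcome probability when the survivors carry distinct basis vectors, but it ignores interference when they do not. Can other HLIR code compute the probability at the same dimension?

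In this paper, we answer both questions through an exact formula for the optimal dimension of each program in a large fragment. Since any array can be flattened, we measure dimension by size: arrays with $L(n)$ slots at register width $n$ have *dimension* $\limsup_n(\log_2L(n))/n$. The array that [1] builds with $k$ register-wide Hadamards has dimension $k$.

### 1.1 Contributions and Roadmap

Section 4 defines *bitwise programs*, which are loop-free and call uninterpreted Boolean oracles. Section 5 defines *admissible* translations. These are exact, execute $o(n)$ array statements, use $2^{o(n)}$ precision and oracle reads per element, and filter without moving the surviving elements. They need not be compositional or uniform in $n$.

- We compute the least dimension of an admissible translation for every bitwise program (Theorem 6.4). It need not be an integer.
- We show that the worst case for $k$ Hadamard statements is $k$ for states and $2k-1$ for probabilities (Theorem 6.5). No admissible repair of the measurement translation keeps the dimension of [1] when $k\ge2$.
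- We show that the restrictions on statements and filters are both needed for Boolean oracles (Proposition 7.1). For real-valued oracles, local smoothness replaces the restrictions on filters and precision (Theorem 7.2).

## 2 Background

***Tensors.*** A tensor of order $t$ is a function $S:\Sigma_1\times\dots\times\Sigma_t\to\mathbb C$ on finite alphabets. Its $t$ arguments are its *modes*. We identify $S$ with the multilinear form that has these coefficients. Its Kronecker power is
$$S^{\otimes n}(x_1,\dots,x_t)=\prod_{h=1}^nS(x_1[h],\dots,x_t[h]),\qquad x_i\in\Sigma_i^n .$$

A nonzero tensor of positive order is *irreducible* if it is not a product of two tensors on complementary nonempty sets of modes. The polynomial factors of a multilinear form are multilinear in disjoint sets of modes, so the factorization into irreducible tensors is unique up to scalars. We define
$$\sigma(S)=\max\{|\operatorname{supp}U| : U\text{ is an irreducible factor of }S\},$$
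with $\sigma(S)=1$ at order zero.

Powers of an irreducible tensor are known to restrict to large diagonal tensors [3, 4]. We include a proof of the form we need.

**Lemma 2.1 (Diagonal Restriction).** Let $U$ be irreducible of order $u\ge2$. There are linear maps $M_1,\dots,M_u$ such that, for all $y_i\in\mathbb C^2$,
$$U^{\otimes(u-1)}(M_1y_1,\dots,M_uy_u)=\sum_{a\in\{0,1\}}\prod_iy_i(a).$$

*Proof.* Join modes $i$ and $j$ if some choice of vectors for the other modes leaves a bilinear form of rank at least two. Suppose that no edge crosses a nontrivial partition $I,J$ of the modes. For a coordinate $\xi$ of a mode in $I$ and a coordinate $\eta$ of a mode in $J$, the rank condition gives $U\,\partial_\xi\partial_\eta U=\partial_\xi U\,\partial_\eta U$. Near a point $p$ with $U(p)\ne0$, this says $\partial_\xi\partial_\eta\log U=0$. Hence
$$U(v_I,v_J)\,U(p)=U(v_I,p_J)\,U(p_I,v_J)$$
near $p$, and so everywhere. This contradicts irreducibility.

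The graph thus has a spanning tree. For each tree edge $\epsilon=\{i,j\}$, choose vectors $v_l^\epsilon(0),v_l^\epsilon(1)$ for all modes $l$, equal when $l\notin\epsilon$, such that $U(v^\epsilon_1(a_1),\dots,v^\epsilon_u(a_u))=[a_i=a_j]$. Let $M_l$ send the basis vector $a$ to $\bigotimes_\epsilon v^\epsilon_l(a)$. On basis vectors, the resulting form is $[a_1=\dots=a_u]$. ∎

***Cylinder Intersections.*** A set $Z\subseteq(\{0,1\}^m)^u$ is a *cylinder intersection* if $Z=Z_1\cap\dots\cap Z_u$, where membership of $y=(y_1,\dots,y_u)$ in $Z_i$ does not depend on $y_i$. The generalized inner product is the integer $\mathrm{IP}(y)=\sum_{a=1}^m\prod_iy_i(a)$.

**Lemma 2.2 (Babai–Nisan–Szegedy [5]).** For $u\ge1$, a cylinder intersection on which $\mathrm{IP}$ is constant has density at most $(1-2^{1-u})^{m/2^u}$.

*Proof.* Applying Cauchy–Schwarz once for each $y_i$ removes all the $Z_i$ and gives
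$$\big|\mathbb E_y\,1_Z(y)(-1)^{\mathrm{IP}(y)}\big|^{2^u}\le\mathbb E_{y,y'}(-1)^{\mathrm{IP}(y\oplus y')}=(1-2^{1-u})^m.\qquad∎$$

## 3 Overview

Our running example is a variant of the Forrelation circuit [6]. It has an $n$-qubit register $x$ and a qubit $z$, both initially zero. The statement $\mathtt{phase}\ f(x)$ multiplies $|x\rangle$ by $(-1)^{f(x)}$.
$$\mathrm{Chain}_k:\quad x\leftarrow\mathtt H;\ \mathtt{phase}\ f_1(x);\ \dots;\ x\leftarrow\mathtt H;\ \mathtt{phase}\ f_{k-1}(x);\ x\leftarrow\mathtt H;\ z\leftarrow z\oplus f_k(x).$$
Write $F_i=(-1)^{f_i}$. The final state is $\sum_x\psi(x)|x\rangle|f_k(x)\rangle$, where
$$\psi(x_k)=2^{-kn/2}\sum_{x_1,\dots,x_{k-1}}\ \prod_{i<k}F_i(x_i)(-1)^{x_i\cdot x_{i+1}}.$$
Consequently,
$$\Pr[z=0]=\tfrac12+\tfrac12\sum_xF_k(x)\psi(x)^2. \tag{1}$$

The translation of [1] has one slot for each $(x_1,\dots,x_k)$. For $k=2$, $n=1$, $f_1=0$ and $f_2(x)=x$, the array is
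$$\big[\,[\tfrac12|00\rangle,\ \tfrac12|11\rangle],\ [\tfrac12|00\rangle,\ -\tfrac12|11\rangle]\,\big].$$
Filtering on $z=0$ and adding squares gives $1/2$, whereas the probability is $1$. The standard remedy is to expand the square in (1) into a sum over pairs of paths. That sum has $2k-1$ register-sized indices.

**The proof strategy.** We write the quantity to be computed as a linear combination of Kronecker powers, cancel what can be cancelled, and factor each tensor. Summing each factor separately gives a translation.

For the lower bound, we cut the largest factor into many small *boxes*. If all arrays are small, then for most boxes no array element reads from every side of the box. The sums in the translation then give a short multiparty protocol for the function on that box. This is impossible, because the function contains a generalized inner product. An adaptive translation might use its first sums to locate the box, so we hide the box among decoys.

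**The main theorems.** Section 6.4 gives quantitative forms of the following statements.

**Proposition 3.1 (Exact Dimension).** For the output state or an outcome probability of a bitwise program, the least dimension of an admissible translation is $\log_2\sigma$, for an integer $\sigma$ computable from the program.

**Proposition 3.2 (Hadamard Hierarchy).** For $\mathrm{Chain}_k$, this dimension is $k$ for the state and $2k-1$ for $\Pr[z=0]$.

Throughout, constants and polynomials may depend on the source program, but not on $n$ or on the translation.

## 4 The Source Language: Bitwise Programs

### 4.1 Syntax and Tasks

A *bitwise program* has a fixed number of $n$-qubit registers and a fixed number of single qubits, called *flags*. All start at zero. The program is a finite sequence of the following statements.

1. A gate $Q^{\otimes n}$, which applies one fixed unitary $Q$ to the $h$-th qubits of the registers, for every $h$. Examples are $x\leftarrow\mathtt H$ and bitwise CNOT and Toffoli gates.
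2. A fixed unitary on the flags.
3. An oracle call $\mathtt{phase}\ f(\bar x)$ or $z\leftarrow z\oplus f(\bar x)$, for a tuple of registers $\bar x$ and a flag $z$. Oracle names may be repeated.
4. A test $z\leftarrow z\oplus[x=x']$ or $z\leftarrow z\oplus[x=0]$.
5. A quantum conditional $\mathtt{if}\,(z)\,\{\mu\}$, where $\mu$ does not mention the flag $z$.

Gate entries are algebraic numbers. We view an oracle of arity $a$ as a table $F=(-1)^f$ on $\Sigma^n$, where $\Sigma=\{0,1\}^a$. We also write $F$ for an assignment to all tables.

A *task* is a program together with a quantity to be produced for every $F$.

- A *probability task* asks for the probability $\Phi_n(F)$ that specified registers end at zero and specified flags end at given values.
- A *state task* asks for the final state $\sum_{x,\zeta}\varphi(x,\zeta)|x\rangle|\zeta\rangle$, where $x$ lists all registers and $\zeta$ all flags. Here we introduce fresh sign tables $K_\zeta$ and put $\Phi_n=\sum_{x,\zeta}K_\zeta(x)\varphi(x,\zeta)$.

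### 4.2 Normal Forms

A *diagram* is a tensor whose modes are labelled by table names. Its *signature* is the list of these names, which we keep sorted. If the names are $F_1,\dots,F_t$, possibly with repetitions, its value is
$$[\![S]\!]_n=\sum_{x_1,\dots,x_t}S^{\otimes n}(x_1,\dots,x_t)\prod_iF_i(x_i).$$
For a given signature, $\Gamma$ denotes the group of name-preserving permutations of the modes.

**Lemma 4.1 (Normal Form).** For every task, one can compute a finite expansion $\Phi_n=\sum_jc_j(n)[\![S_j]\!]_n$, valid for all $n\ge1$, with the following properties.

- **(N1)** Each $S_j$ is nonzero. For any two of its modes with the same name, some element of its support has different letters in them.
- **(N2)** Diagrams with the same signature are not proportional. The sum of $c_j(n)S_j^{\otimes n}$ over any one signature and one value of $\sigma(S_j)$ is $\Gamma$-invariant.
- **(N3)** Each $c_j(n)$ is a nonempty sum $\sum_ia_i\lambda_i^n$, with nonzero $a_i$ and distinct nonzero $\lambda_i$.

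For a state task, each diagram has exactly one mode with a fresh name.

*Proof.* Call an operator *basic* if it has the form $A\otimes W$, where $A$ is a fixed matrix on the flags and $W$ is a product of phase calls $\Delta$ and powers $Q^{\otimes n}$ of arbitrary matrices. Every statement is a sum of basic operators whose shape is independent of $n$:

- An XOR call is $\frac{I+X}2\otimes I+\frac{I-X}2\otimes\Delta$.
- A test is $I\otimes I+(X-I)\otimes\Pi^{\otimes n}$, for a diagonal projector $\Pi$.
- A conditional is $|0\rangle\langle0|_z+|1\rangle\langle1|_z\,\mu$.

Such sums are closed under products and adjoints, and the measurement projector is basic. A probability is therefore a fixed linear combination of terms $\langle0|W|0\rangle$. For a state task, the terms are $\langle\mathbf 1|\Delta_{K_\zeta}W|0\rangle$, where $\mathbf 1$ is the all-ones vector.

A phase call equals $\sum_xF(x)\bigotimes_h\Pi_{x[h]}$, where $\Pi_a$ projects its argument qubits at one position onto $a$. Hence
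$$\langle0|Q_t^{\otimes n}\Delta_t\cdots\Delta_1Q_0^{\otimes n}|0\rangle=[\![S]\!]_n\quad\text{for}\quad S(a_1,\dots,a_t)=\langle0|Q_t\Pi_{a_t}\cdots\Pi_{a_1}Q_0|0\rangle, \tag{2}$$
and likewise with $\langle\mathbf 1|$.

We now normalize in three steps. First, suppose that two equally named modes agree throughout the support of a diagram. Since $F(x)^2=1$, we may replace the diagram by $\sum_aS(a,a,\cdot)$. Repeat while possible, and delete zero tensors. Second, replace each $[\![S]\!]_n$ by the average of $[\![S^\pi]\!]_n$ over $\pi\in\Gamma$. This preserves its value and $\sigma(S)$. Third, merge proportional diagrams using $[\![\lambda S]\!]_n=\lambda^n[\![S]\!]_n$, collect equal bases, and delete zero coefficients. ∎

Given a normal form, we put
$$\sigma=\max_j\sigma(S_j),$$
with $\sigma=1$ for the empty sum. Theorem 6.4 applies to every normal form, so $\sigma$ depends only on the task.

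## 5 The Target Language: Local Statements and Folds

***Statements.*** An array is a finite list of slots, each empty or holding a record. There are two kinds of statement.

- A *local statement* creates an array. Each slot is computed from its index, earlier fold results, at most two slots of earlier arrays, and at most $q$ adaptive oracle reads. The array size depends only on earlier fold results. The positions of the two slots depend only on those results and the index.
- A *fold* adds a numeric field over the nonempty slots of an array and returns a scalar.

The functions used are arbitrary and may depend on $n$. Computation on fold results, including the choice of the next statement, is free.

The HLIR operations `mapN`, `locateN`, `copyN`, `enumN`, `upDim`, `assignN`, `ampN` and `concat` are local. Lengths and `sqrtSum` take one local statement and one fold. We read `filterN` as emptying the rejected slots, which makes it local. This reading covers the code emitted in [1], since that code only zips arrays derived slot by slot from a common array.

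***Resources.*** A fold has *precision* $b$ if, once the earlier fold results are fixed, there are $\theta_1,\dots,\theta_b\in\mathbb C$ such that every summand that can occur is $\sum_hz_h\theta_h$ with integers $|z_h|\le2^b$. This includes fixed-point numbers and exact numbers of bounded bit length in a number field.

An *$(L,s,q,b)$-translation* at width $n$ executes at most $s$ statements on arrays of at most $L$ slots, with precision $b$. All four parameters are at least one. For every $F$, it must do the following.

- For a probability task, its fold results must determine the probability.
- For a state task, it must produce an array whose records satisfy $\sum\mathtt{amp}\,|\mathtt{vector}\rangle=\varphi$. The amplitudes have precision $b$, and repeated vectors are allowed.

A family of translations, one for each $n$, is *admissible* if $s=o(n)$ and $q,b\le2^{o(n)}$.

***Covers.*** The lower bound uses only one consequence of these definitions. An *$(L,B)$-test* is an equation $\sum_{j=1}^Lg_j(F)=v$ in $\mathbb Z^B$. Each *summand* $g_j$ is a decision tree of depth at most $B$, with leaves in $\{-2^B,\dots,2^B\}^B$. An *$(L,B)$-cover* of a function $\Phi$ is a set of at most $2^B$ such tests with two properties: every $F$ passes some test, and $\Phi$ is constant on the oracles that pass any one test.

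Conjoining tests turns an $(L,B)$-cover of $\Phi$ and an $(L',B')$-cover of $\Phi'$ into an $(L+L',B+B')$-cover of $\Phi-\Phi'$.

**Lemma 5.1 (Translations Give Covers).** An $(L,s,q,b)$-translation gives an $(O(sL),B)$-cover of $\Phi_n$ with $B=O(2^sq+sb(b+\log L))$.

*Proof.* For a state task, first multiply each output amplitude by the corresponding $K_\zeta(x)$ and fold. In both cases, the fold results now determine $\Phi_n$.

For each history of fold results, fix the numbers $\theta_h$ and one integer vector for each possible summand. The *trace* of a run lists the sums of these vectors, fold by fold. It determines all fold results, and hence the statements executed and $\Phi_n$. There are at most $(2^{b+1}L+1)^{sb}$ traces.

Fix a trace that occurs, and substitute its fold results into the program. A slot created by statement $i$ is then computed by a decision tree of depth $D_i\le2D_{i-1}+q$, so $D_i\le2^sq$. Let each summand return its integer vector in coordinates reserved for its fold. Let it return zero on leaves with no assigned vector. The test says that the total equals the trace. By induction over the folds, $F$ passes exactly when its run has this trace. ∎

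## 6 Bounding the Array Dimension

### 6.1 Translating a Normal Form

**Lemma 6.1 (Factorwise Translation).** Any partial sum of a normal form whose diagrams satisfy $\sigma(S_j)\le\tau$ can be evaluated with $L=O(\tau^n)$, $s,q=O(1)$ and $b=\mathrm{poly}(n)$. A state task has a translation with these bounds for $\tau=\sigma$.

*Proof.* Up to a known scalar, $[\![S]\!]_n$ is the product of $[\![U]\!]_n$ over the irreducible factors $U$ of $S$. For each $U$, create an array indexed by $(\operatorname{supp}U)^n$ that holds the terms of $[\![U]\!]_n$, and fold it. These terms take at most $2(n+1)^{|\operatorname{supp}U|}$ values, which bounds the precision.

For a state task, leave unfolded the factor containing the fresh mode $K_\zeta$. In each of its slots, replace $K_\zeta(x)$ by the ket $|x\rangle|\zeta\rangle$, and multiply by the coefficient and the remaining factors. Concatenate these arrays over all diagrams. Pairing the result with any sign tables $K_\zeta$ gives $\Phi_n$. Sign vectors span the state space, so the result represents $\varphi$. ∎

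The signed folds can be written with HLIR's `sqrtSum`, using $4\operatorname{Re}z=|z+1|^2-|z-1|^2$ and $4\operatorname{Im}z=|z+i|^2-|z-i|^2$.

### 6.2 Extracting an Inner Product from a Box

Assume $\sigma\ge2$, and let $\Psi_n$ be the part of the normal form with $\sigma(S_j)=\sigma$. Choose a diagram $S$ of largest order $t$ in $\Psi_n$, and let $c(n)$ be its coefficient. List the diagrams of $\Psi_n$ with the same signature as $S_0=S,S_1,\dots,S_e$.

Renumber the modes so that $S=U\cdot V$, where $U$ is irreducible on modes $1,\dots,u$ and $|\operatorname{supp}U|=\sigma$. Scale the factors so that $V(\omega)=1$ for some $\omega$. If $u=t$, then $V=1$ and $\omega$ is empty.

Let $\nu\ge0$ be a parameter, with $\nu=0$ if $u=1$, and put $m=2^\nu$. Divide the $n$ bit positions into four groups.

- The *tag* has one position for each pair of equally named modes. Assign to it an element of $\operatorname{supp}S$ that separates the pair, as provided by (N1).
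- The *selector* has $e$ positions.
- The *payload* has $d=(u-1)\nu$ positions.
- The *address* has the remaining $\ell=n-d-O(1)$ positions. Assume for now that $\ell\ge0$.

A *block* is the set of entries of one table that have given letters in the tag and address positions. A *box* is a word $\alpha\in(\operatorname{supp}U)^\ell$. It assigns $(\alpha[h],\omega)$ to address position $h$, and thereby selects one block for each of the $t$ modes. The tag makes these $t$ blocks disjoint. There are $\sigma^\ell$ boxes, and each is determined by its first $u$ blocks.

A *pattern* is a $0/1$ vector $w$ indexed by the entries of a block, that is, by selector and payload letters. To *fill* a block with $w$ is to set its entries to $1-2w$.

**Lemma 6.2 (Probing a Box).** Suppose that $c(n)\ne0$. There are $R\le(\nu+2)^{O(1)}$ and patterns $w_i^\rho$, for $i\le t$ and $\rho\le R$, with the following properties.

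1. For $i\le u$, the pattern $w_i^\rho$ is a function of $y_i\in\{0,1\}^m$ alone. For $i>u$, it is constant.
2. Let $F[\alpha,\rho,y]$ be $F$ with the blocks of $\alpha$ filled with $w_1^\rho,\dots,w_t^\rho$. For every fixed $F$ and $\alpha$, the $R$ values $\Psi_n(F[\alpha,\rho,y])$ determine $\mathrm{IP}(y)$.

*Proof.* *Step 1: remove the background.* Given patterns $w_1,\dots,w_t$ and $I\subseteq[t]$, let $F_I$ be $F$ with block $i$ of $\alpha$ filled with $w_i$ for $i\in I$, and with $0$ otherwise. The function $\Psi_n$ is a linear combination of products of at most $t$ table entries. An alternating sum over $I$ cancels every product that misses a block. Each remaining product has exactly one entry in each block, so it comes from one of $S_0,\dots,S_e$. By (N2), all $|\Gamma|$ ways of matching modes to blocks contribute equally. Thus
$$\sum_{I\subseteq[t]}(-1)^{t-|I|}\Psi_n(F_I)=(-2)^t|\Gamma|\,T_\alpha(w_1,\dots,w_t),\qquad T_\alpha=\sum_{j=0}^e\gamma_jS_j^{\otimes(e+d)}. \tag{3}$$
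Here $\gamma_j$ is the coefficient of $S_j$ times the product of its entries at the tag and address positions. In particular, $\gamma_0\ne0$.

*Step 2: isolate $S$.* By (N2), for each $j\ge1$ there is a linear functional $\kappa_j$ on tensors with $\kappa_j(S)=1$ and $\kappa_j(S_j)=0$. Their tensor product $\kappa$ satisfies $\kappa(S_j^{\otimes e})=[j=0]$. Let $\beta=(\beta_1,\dots,\beta_t)$ range over tuples of selector words, and let $\delta_{\beta_i}$ denote a basis vector. For any vectors $v_i$ indexed by payload letters,
$$\sum_\beta\kappa(\beta)\,T_\alpha(\delta_{\beta_1}\otimes v_1,\dots,\delta_{\beta_t}\otimes v_t)=\gamma_0\,S^{\otimes d}(v_1,\dots,v_t). \tag{4}$$
This sum has $O(1)$ terms.

*Step 3: diagonalize.* For $i>u$, let $v_i$ be the indicator of the constant word with letter $\omega_i$. For $i\le u$, let $v_i=M_i^{\otimes\nu}y_i$, with $M_i$ from Lemma 2.1. When $u=1$, this means $v_1=y_1$. Then
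$$S^{\otimes d}(v_1,\dots,v_t)=\mathrm{IP}(y). \tag{5}$$

*Step 4: return to patterns.* The entries of $M_i^{\otimes\nu}$ take $(\nu+2)^{O(1)}$ distinct values $\theta$. Write this matrix as $\sum_\theta\theta N_\theta$ with $0/1$ matrices $N_\theta$. The vector $N_\theta y_i$ has integer entries in $[0,2^\nu]$. Expanding them in binary writes $v_i$ as a combination of $(\nu+2)^{O(1)}$ zero-one vectors. These vectors depend only on $y_i$, and the coefficients are fixed.

Expand (5) multilinearly and apply (4) and (3). This expresses $\mathrm{IP}(y)$ as a linear combination of $(\nu+2)^{O(1)}$ values of the required form, with coefficients independent of $y$. The patterns depend on neither $F$ nor $\alpha$. ∎

### 6.3 Hiding the Box

**Lemma 6.3 (Cover Bound).** Let $n\ge2$ and $c(n)\ne0$. If $\Psi_n$ has an $(L,B)$-cover, then $L\,(nB)^{O(1)}\ge\sigma^n$.

*Proof.* We may assume $L\le\sigma^n$. If $u\ge2$, take $\nu=\lceil C_0\log_2(nB)\rceil$ for a large constant $C_0$. If $u=1$, take $\nu=0$. When $\ell<0$, we have $n=O(\log(nB))$ and the claim is immediate. So assume $\ell\ge0$.

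For each oracle $F$, designate one test that it passes. Call a box *exposed on $F$* if some summand of that test, run on $F$, reads from each of the first $u$ blocks of the box. A summand reads at most $B$ entries. Hence at most $LB^u$ boxes are exposed on any $F$.

*The decoys.* Draw $F$ by filling all blocks independently. For a block of a table named in $S$, choose uniformly a mode $i$ with that name, an index $\rho\le R$, and $y_i\in\{0,1\}^m$. Fill the block with the resulting $w_i^\rho$. Other tables are constant. By averaging, some box $\alpha$ is exposed with probability at most $LB^u\sigma^{-\ell}$.

Fix $\rho$, and let $y$ be uniform and independent of $F$. Then $F[\alpha,\rho,y]$ is distributed as $F$ conditioned on the event that block $i$ of $\alpha$ chooses $(i,\rho)$ for every $i$. This event has probability at least $(tR)^{-t}$. Therefore
$$\Pr_{F,y}\big[\alpha\text{ is exposed on }F[\alpha,\rho,y]\text{ for some }\rho\big]\le R\,(tR)^t\,LB^u\sigma^{-\ell}. \tag{6}$$
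Since $\sigma^\ell\ge\sigma^n/(nB)^{O(1)}$, it suffices to show that the right side exceeds $1/2$. Suppose it does not. Fix $F$ such that at least half of all $y$ are *good*, meaning that $\alpha$ is exposed on none of the $F[\alpha,\rho,y]$.

*The cylinder intersections.* On a given oracle, say that $i\le u$ *owns* a summand if $i$ is the least index for which the summand reads nothing from block $i$ of $\alpha$. Changing that block does not alter such a summand's computation. Thus the set of summands owned by $i$, and their values, are independent of block $i$.

The *label* of a good $y$ records, for every $\rho$:

- the designated test of $F[\alpha,\rho,y]$;
- for each $i\le u$, the number and the sum of that test's summands owned by $i$ on $F[\alpha,\rho,y]$.

There are $2^{O(RB^2n)}$ labels. Because $y$ is good, for each $\rho$ the recorded numbers add to $L$, and the recorded sums add to the right side of the test.

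For a label, let $Z$ consist of all $y'$ such that, for every $\rho$, running the recorded test on $F[\alpha,\rho,y']$ gives the recorded numbers and sums. The conditions concerning $i$ do not depend on $y'_i$, so $Z$ is a cylinder intersection. For $y'\in Z$, the numbers add to $L$, so every summand is owned. Hence $F[\alpha,\rho,y']$ passes the recorded test. All $R$ values of $\Psi_n$ are therefore constant on $Z$. By Lemma 6.2, so is $\mathrm{IP}$.

These sets cover the good $y$, and Lemma 2.2 gives
$$\tfrac12\le2^{O(RB^2n)}\,(1-2^{1-u})^{2^\nu/2^u}.$$
For $u=1$, the right side is zero. For $u\ge2$, it is below $1/2$ when $C_0$ is large, because $R$ is polynomial in $\nu$. ∎

### 6.4 Exact Dimension and the Hadamard Hierarchy

**Theorem 6.4 (Exact Dimension).** Fix a task for a bitwise program, and let $\sigma$ be obtained from a normal form.

1. At every width, there is a translation with $L=O(\sigma^n)$, $s,q=O(1)$ and $b=\mathrm{poly}(n)$.
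2. There is a constant $C$ such that, for at least one of any $C$ consecutive widths $n\ge2$, every $(L,s,q,b)$-translation satisfies
$$L\ \ge\ \frac{\sigma^n}{(2^s\,nqb)^C}.$$
The inequality holds for all $n\ge2$ if no coefficient of the normal form vanishes at any width.

In particular, the least dimension of an admissible family is $\log_2\sigma$.

*Proof.* Part 1 is Lemma 6.1. For part 2, we may assume $\sigma\ge2$ and $L\le\sigma^n$. By (N3) and the Vandermonde determinant, a coefficient with $r$ terms cannot vanish at $r$ consecutive widths. Take $n$ with $c(n)\ne0$, and put $X=2^snqb$.

Lemma 5.1 gives an $(O(sL),X^{O(1)})$-cover of $\Phi_n$. Every diagram of $\Phi_n-\Psi_n$ has $\sigma(S_j)\le\sigma-1$. By Lemmas 6.1 and 5.1, that difference has an $(O((\sigma-1)^n),\mathrm{poly}(n))$-cover. Combining the two gives a cover of $\Psi_n$, and Lemma 6.3 yields
$$\big(L+(\sigma-1)^n\big)X^{O(1)}\ge\sigma^n.$$
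If $L\ge(\sigma-1)^n$, we are done. Otherwise $X^{O(1)}\ge(\sigma/(\sigma-1))^n$. Then $X^C\ge\sigma^n$ for a larger constant $C$, and the claim follows from $L\ge1$. ∎

**Theorem 6.5 (Hadamard Hierarchy).** Consider bitwise programs with $k\ge1$ statements $x\leftarrow\mathtt H$, whose other register gates permute basis states up to phases. Their state tasks have $\sigma\le2^k$, and their probability tasks have $\sigma\le2^{2k-1}$. The program $\mathrm{Chain}_k$ attains both values, and its lower bounds hold at every width $n\ge2$.

*Proof.* In (2), each support element arises from a computation path at width one. Apart from Hadamards, every matrix on that path has at most one nonzero entry in each row and column. For a state, there are at most $2^k$ paths. For a probability, the product contains at most $2k$ Hadamards and the path must end at zero. This fixes its choice at the last Hadamard, leaving at most $2^{2k-1}$ paths. Normalizing and taking factors do not increase support sizes.

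For the chain, let $P_r(a_1,\dots,a_r)=(-1)^{a_1a_2+\dots+a_{r-1}a_r}$. This tensor has full support. It is irreducible: any bipartition separates two adjacent modes, and setting the other letters to zero leaves a matrix of rank two. By (1),
$$\Pr[z=0]=\tfrac12+2^{-kn-1}[\![P_{2k-1}]\!]_n,$$
with names $F_1,\dots,F_k,\dots,F_1$ along the path. All permuted copies of $P_{2k-1}$ equal $1$ at the origin, so proportional copies are equal. Symmetrizing thus gives a normal form with positive coefficients and $\sigma=2^{2k-1}$.

For the state,
$$\Phi_n=\tfrac12\sum_{\zeta\in\{0,1\}}\sum_xK_\zeta(x)\big(1+(-1)^\zeta F_k(x)\big)\psi(x).$$
This consists of four diagrams with different signatures, no repeated names and nowhere-zero coefficients. All have support size $2^k$, and two of them are $P_k$. Hence $\sigma=2^k$. ∎

Individual programs can do much better than the worst case.

**Example 6.6 (Grover Search).** With $k$ iterations, Grover search has $2k+1$ register-wide Hadamards, so the scheme of [1] uses dimension $2k+1$. The diffusion operator is $2(|+\rangle\langle+|)^{\otimes n}-I$. Its rank-one term cuts each diagram into pieces in which all modes carry the same bit, so $\sigma\le2$. For $f=0$, the state has $2^n$ nonzero amplitudes. Its optimal dimension is therefore $1$ for every fixed $k$.

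**Example 6.7 (Fractional Dimension).** Apply $\mathtt H$ to $x$ and $x'$, compute $x\wedge x'$ in a third register, and apply the phases $f(x)$ and $g(x\wedge x')$. Uncompute the third register and apply $\mathtt H$ to $x$ and $x'$ again. Then
$$\Pr[x=x'=0]=[\![U]\!]_n^2,\qquad U=\tfrac14\begin{pmatrix}2&0\\1&1\end{pmatrix}.$$
The matrix $U$ is irreducible with three nonzero entries, and symmetrizing causes no cancellation. The optimal dimension is $\log_23$.

## 7 Changing the Target Language

A *compacting* filter closes the gaps between survivors, so that later statements can use their new positions.

**Proposition 7.1 (Both Restrictions Are Needed).** With $q=O(1)$ and $b=\mathrm{poly}(n)$, the probability (1) can be computed

1. with $O(kn)$ statements and $2^n$ slots;
2. with $O(k^2)$ statements and $O(2^{3n})$ slots, if compacting filters are allowed.

*Proof.* For part 1, store one amplitude for each $x$. Each single-qubit Hadamard and each phase call is a local statement. Finish with a local statement and a fold.

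For part 2, let $\phi_1=1$ and $\phi_{j+1}(x)=\sum_{x'}(-1)^{x\cdot x'}F_j(x')\phi_j(x')$. Then $\psi=2^{-kn/2}\phi_k$ and $|\phi_k(x)|\le2^{(k-1)n}$. Choose $k$ primes between $2^n$ and $2^{n+k}$, and compute each step modulo each prime $p$ as follows.

List the triples $(x,x',a)$ with $0\le a<p$, grouped by $x$. Put a marker before each group and one at the end. Keep the markers and the triples for which $a$ is less than the residue of the $(x,x')$ term. Compact the array, let the markers record their positions, and compact again to the markers alone. Consecutive recorded positions differ by one more than the sum of the residues in their group.

Finally, recover $\phi_k$ slot by slot using the Chinese remainder theorem, and evaluate (1) with one fold. ∎

The second construction relies on the oracle values being discrete. Consider instead oracles $a_j:\{0,1\}^n\to(0,1)$. The *real chain* performs $k$ rounds. Round $j$ applies $x\leftarrow\mathtt H$ and rotates a fresh flag to $a_j(x)|0\rangle+\sqrt{1-a_j(x)^2}\,|1\rangle$.

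Call a translation *locally smooth* if there is a nonempty open set of oracles on which two conditions hold. Its discrete choices, namely the statements executed, entries read, and slots kept and combined, are constant. Its numeric operations are smooth functions of their arguments.

**Theorem 7.2 (Real-Valued Oracles).** Let $k\ge2$. Suppose that a locally smooth translation computes the probability that all flags of the real chain are zero. Even with compacting filters and unlimited precision, it satisfies
$$L\ge2^{(2k-1)n}/(2^sq)^{O(1)}.$$

*Proof.* Use the coordinates $F_j=a_j$ for $j<k$ and $F_k=a_k^2$. The probability is then the polynomial $2^{-kn}[\![P_{2k-1}]\!]_n$. Symmetrize it and form the boxes of Section 6.2, with $t=u=2k-1$ and $\sigma=2^t$. Take $\nu=\lceil\log_2s\rceil+C_0$ for a large constant $C_0$. If $\ell<0$, the bound is immediate.

Let $r_1,r_2,\dots$ be the real and imaginary parts of the fold results, followed by the output. On the open set, every compaction is a fixed rearrangement. Hence
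$$r_i=G_i(F,r_1,\dots,r_{i-1}),$$
where $G_i$ is a sum of at most $L$ smooth functions, each depending explicitly on at most $2^sq$ oracle entries. If $(2s+1)L(2^sq)^t\ge\sigma^\ell$, we are done. Otherwise there is a box $\alpha$ such that none of these functions depends explicitly on all $t$ of its blocks.

Fix a point of the open set. For $I\subseteq[t]$, let $\partial_Ir_i$ be the tensor of mixed derivatives with one variable from each block in $I$. Expand $\partial_{[t]}r_i$ by the chain rule. The term in which all $t$ derivatives act on explicit oracle arguments is zero. Every other term is a scalar multiple of $\partial_{[t]}r_h$, or has a factor $\partial_Ir_h$ with $\emptyset\ne I\subsetneq[t]$, for some $h<i$. By induction,
$$\partial_{[t]}r_i=\sum_{h<i}\ \sum_{\emptyset\ne I\subsetneq[t]}\partial_Ir_h\cdot W_{i,h,I},$$
where $W_{i,h,I}$ is a tensor on the modes outside $I$.

The *partition rank* of a tensor is the least number of terms in such a sum of products over nontrivial bipartitions. The derivative tensor of the output thus has partition rank at most $2s\cdot2^t$. Differentiating the polynomial directly shows that this tensor is $|\Gamma|\,T_\alpha$.

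Partition rank is subadditive and does not increase under linear maps on the modes. By (4) and (5), the diagonal tensor $\mathrm{IP}$ of size $2^\nu$ therefore has partition rank $O(s)$, with a constant independent of $C_0$. Naslund [7] proved that a diagonal tensor with $m$ nonzero entries has partition rank $m$. This is a contradiction for large $C_0$. ∎

## 8 Related Work

***Symbolic Quantum Verification.*** Qafny [2], path-sums [8] and hybrid path-sums [9] describe states by indexed sums. Path-sum rewriting [8] removes summation variables and so gives upper bounds for particular programs. Other work decides equivalence for automata-described circuit families [10] or proves undecidability for richer sum languages [11]. We know of no earlier matching lower bound on the number of summation indices against arbitrary element functions and adaptive scalar sums.

***Matrix Rigidity.*** For one bilinear diagram and an algebraic translation, our question is close to writing a matrix as sparse plus low rank. The division into boxes follows Midrijānis's proof [12] that $N^2/4r$ changes are needed to reduce the $N\times N$ Sylvester matrix to rank $r$. Theorem 6.4 gives a bound of this kind for every order, for combinations of Kronecker powers, and for nonlinear adaptive computation on Boolean inputs. It concerns the analogue of rank $2^{o(n)}$, and is consistent with the non-rigidity of Kronecker powers at much larger rank [13].

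***Multiparty Communication.*** Lemma 2.2 is from [5]. Giving each term to a player whose input it misses is due to Håstad and Goldmann [14]. Razborov and Wigderson [15] combine that idea with restrictions. The decoys in Lemma 6.3 handle the additional difficulty that the entries read by a term can depend on earlier sums.

***Tensors and Normal Forms.*** Strassen [3] and Christandl, Gesmundo and Zuiddam [4] prove stronger asymptotic versions of Lemma 2.1. Our proof follows the familiar construction of a GHZ state from entangled pairs along a tree. The principle that a reduced linear combination is as hard as its hardest term is modelled on the complexity monotonicity of Curticapean, Dell and Marx [16].

## 9 Conclusion, Future Work, and Limitations

For admissible translations of bitwise programs, the optimal array dimension is the logarithm of the largest support of an irreducible factor in a normal form. One dimension per Hadamard is optimal for states in the worst case. Exact probabilities need $2k-1$ dimensions, and individual programs such as Grover search need far fewer.

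Our bounds concern the index range of arrays and sums. They do not bound formula length or solver time. The optimal translation has constantly many statements for each program, but that constant can be exponential in the program's length. Translations must be exact on all oracles, so a promise on the oracles may lower the dimension. The target has no primitive for sums indexed by a key, and Proposition 7.1 shows that simulating one defeats the lower bound.

The chain is expressible in Qafny, so its lower bounds apply to admissible translations of the whole language. The program-by-program formula does not cover adders or the QFT. Extending it to those operations, and finding the optimal dimension under constant additive error, remain open.
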